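# STOCHASTIC EQUICONTINUITY UNDER POLYNOMIAL STRONG MIXING AND A PREDICTIVE DENSITY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds empirical processes indexed by large, nonsmooth classes of functions when the observations are strong mixing at the polynomial rate used for the ordinary central limit theorem. Absolute regularity is not assumed. Instead, the conditional density of a single observation given the past must not be extremely peaked. A bounded Lebesgue density and one bounded moment suffice. The class must have an envelope with enough moments, and either bracketing or uniform entropy of order $\epsilon^{-\gamma}$ with $\gamma<2$.

Under these conditions the empirical process is equicontinuous over neighborhoods that shrink at any polynomial rate. If the class also has series approximations that converge at some polynomial rate, however slow, then the process is stochastically equicontinuous. This covers pointwise measurable Vapnik–Chervonenkis classes, as well as discontinuous but $L^p$-continuous moment functions of sufficiently smooth nuisance functions. A counterexample shows that the first conclusion fails without the density condition.

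*JEL Classification:* C14, C22.

*Keywords:* Bracketing, empirical process, mutual information, semiparametric estimator, series expansion, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

Andrews (1990) develops primitive conditions for stochastic equicontinuity, the property that allows a preliminary estimator to be substituted into an empirical process. His results force a choice between general classes and general dependence. His Theorems II.1 and II.4 use the entropy conditions of Pollard (1982) and Ossiander (1987), and require $m$-dependence. His Theorem II.7 allows strong mixing through a series expansion, and requires smooth functions. His Theorem II.9 admits a nonsmooth factor, but the factor must be finite dimensional and the mixing condition tightens with its dimension. The sign of a residual from a nonparametric quantile regression is therefore covered only under $m$-dependence.

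Later work removes the choice by strengthening the mixing assumption. Under absolute regularity ($\beta$-mixing), blocks can be coupled with independent ones. This yields the bracketing theorem of Doukhan, Massart, and Rio (1995) and the uniform entropy theorems of Arcones and Yu (1994) and Rio (1998). Under strong mixing at a geometric rate, Dedecker, Kroll, Merlevède, and Wendler (2026) obtain Ossiander's theorem up to logarithms.

Under strong mixing at a polynomial rate, less is available. The bracketing results known to us require polynomial bracketing numbers: see Andrews and Pollard (1994), Ben Hariz (2005), Mohr (2020), and Scholze and Steland (2024). Larger classes have been treated by Hilbert space methods, which require smoothness, as in Andrews (1991) and Rio (2017, Ch. 8).

This paper shows that coupling can be replaced by a condition that is familiar in time series econometrics: a weak bound on the conditional density of one observation given the past. With this condition, and with the mixing rate of the ordinary central limit theorem, we prove the following.

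1. The maximal inequality for absolutely regular sequences holds for every finite collection of sets, up to a factor $T^{o(1)}$.
2. Suppose the class has a suitably integrable envelope and entropy of order $\epsilon^{-\gamma}$, $\gamma<2$, in either Ossiander's or Pollard's sense. Then any estimator that lies in the class and converges at some polynomial rate can be substituted into the empirical process.
3. If the class also has series approximations that converge at some polynomial rate, then the process is stochastically equicontinuous. That rate does not enter the mixing condition.

The proof alternates between predicting from the past and predicting from the future. Strong mixing makes each alternation a contraction outside an event of small probability. The main step shows that a prediction is scarcely more complex than the object predicted, where complexity is measured by mutual information with the sample. This holds in both directions of time, although the density condition is imposed in only one.

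Three limitations should be noted. We use entropy bounds of power order rather than the full entropy integrals. We do not know whether the series condition in the third result can be dropped. Near epoch dependence is not treated.

Section 2 states the dependence assumptions. Section 3 gives the maximal inequality, Section 4 the equicontinuity results, and Section 5 the counterexample. Proofs are in the Appendix.

## 2. STRONG MIXING AND PREDICTIVE DENSITIES

Let $\{W_{Tt}:t\le T,\ T\ge1\}$ be a triangular array of random vectors in $R^k$, and write $W_t$ for $W_{Tt}$. Stationarity is not assumed. For a measurable function $f$, put

$$\bar Pf=\frac1T\sum_{t=1}^TEf(W_t),\qquad \|f\|_p=(\bar P|f|^p)^{1/p},\qquad \nu_T(f)=\frac1{\sqrt T}\sum_{t=1}^T\{f(W_t)-Ef(W_t)\}.$$

The norms depend on $T$. Let $\alpha(s)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $T$, $t$, $A\in\sigma(W_i:i\le t)$, and $B\in\sigma(W_i:i\ge t+s)$.

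A number $p>2$ is fixed throughout. The letters $C$ and $c$ denote positive constants that depend only on the constants in the assumptions. Their values may change from line to line.

**ASSUMPTION M:** $\alpha(s)=O(s^{-a})$ for some $a>p/(p-2)$.

**ASSUMPTION P:** There are an integer $g_0\ge1$, a number $d\in[1,2)$, and nonrandom probability measures $\lambda_t=\lambda_{Tt}$ such that:

(i) the conditional distribution of $W_t$ given $(W_s:s\le t-g_0)$ has a density $\varphi_t$ with respect to $\lambda_t$, and

(ii) $\max_{t\le T}P\{\log\varphi_t(W_t)>(\log T)^d\}=O(T^{-n})$ for every $n$.

**COMMENTS:** 1. By Markov's inequality, part (ii) holds if $E\varphi_t(W_t)^\eta\le CT^C$ for some $\eta>0$. In particular, Assumption P holds if the conditional Lebesgue densities are uniformly bounded and $\sup_{T,t}E\|W_t\|^\eta<\infty$ for some $\eta>0$. To see this, let $\lambda_t$ have density proportional to $(1+\|w\|)^{-k-1}$.

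2. Discrete variables are allowed. If $W_t$ takes at most $T^C$ values, Assumption P holds automatically with $\lambda_t$ uniform. The gap $g_0$ allows $W_t$ to contain lagged variables.

3. Assumptions M and P do not imply absolute regularity. For even $T$, let the pairs $(W_t,W_{t+T/2})$ be independent and uniform on $\{(x,y)\in\mathbb F_2^T\times\mathbb F_2^T:x\cdot y=1\}$, with vectors coded as integers. The maximal correlation between past and future is at most $2^{-T/2}$, and $\varphi_t\le2$ with respect to the uniform distribution. Yet $W_t$ confines $W_{t+T/2}$ to half of its sample space.

## 3. A MAXIMAL INEQUALITY VIA ALTERNATING PREDICTION

For $T\ge3$, write

$$\theta=\frac p{2p-2},\qquad \kappa_T=\exp\{C(\log T)^{d/2}(\log\log T)^{1/2}\}.$$

The constant in $\kappa_T$ may also change from line to line. Because $d<2$, we have $\kappa_T=T^{o(1)}$.

**THEOREM 1:** *Suppose Assumptions M and P hold. Let $\mathcal B$ be any finite collection of measurable sets with $\bar P1_B\le v$ for all $B\in\mathcal B$. Let $H\ge1+\log|\mathcal B|$. Then*

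$$E\max_{B\in\mathcal B}|\nu_T(1_B)|\le\kappa_T\left\{v^{1/p}\sqrt H+\sqrt T\,(H/T)^{\theta}\right\}.\tag{3.1}$$

**COMMENTS:** 1. The expression in braces is the bound that coupling gives when the $\beta$-mixing coefficients satisfy Assumption M. Compare Doukhan, Massart, and Rio (1995) and Deb and Mukherjee (2024). It is informative even when $H$ is a power of $T$.

2. The idea of the proof is as follows. Let $S$ be the maximizing set. It shares at most $\log|\mathcal B|$ units of information with the sample. A martingale inequality therefore allows us to replace $S$, at each date, by its conditional expectation given the past. The same is true for the future. If such replacements could be repeated, strong mixing would drive the result toward a nonrandom function, for which the empirical process has mean zero.

The obstacle is that the conditional expectations may share far more information with the sample than $S$ does. We show that they can be described to accuracy $\epsilon$ with roughly $H/\epsilon^2$ units. Chaining over $\epsilon$ then loses only logarithms.

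The description fails on a set of small $\lambda_t$-measure. When one conditions on the future, $W_t$ may well lie in that set, because Assumption P bounds only densities given the past. A second chaining, over the size of the exceptional set, controls how often this happens.

3. Several ingredients are borrowed. Bounding selection bias by mutual information follows Russo and Zou (2016) and, with chaining, Asadi, Abbe, and Verdú (2018). Describing a predictor by its corrections follows Littlestone (1988) and Hardt and Rothblum (2010). The symmetry between past and future is suggested by the theorem of Rokhlin and Sinai (1961) on factors of zero entropy.

## 4. STOCHASTIC EQUICONTINUITY VIA ENTROPY AND SERIES EXPANSIONS

Let $\mathcal M$ be a class of measurable real functions with a finite measurable envelope $\bar M\ge1$. As in Andrews (1990, Sec. 3), we use the pseudo-metric $\rho(m,m')=\sup_T\|m-m'\|_2$. Define

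$$\omega_T(\delta)=E^*\sup\{|\nu_T(m-m')|:m,m'\in\mathcal M,\ \|m-m'\|_2<\delta\},$$

where $E^*$ is outer expectation. If $\lim_{\delta\to0}\limsup_T\omega_T(\delta)=0$, then $\{\nu_T\}$ is stochastically equicontinuous with respect to $\rho$.

**ASSUMPTION E:** $\sup_T\|\bar M\|_{p'}<\infty$ for some $p'>p$. In addition, for some $\gamma\in(0,2)$, one of the following holds.

(i) (*Bracketing.*) For all $T$ and $\epsilon\in(0,1]$, there are at most $\exp(C\epsilon^{-\gamma})$ pairs of measurable functions $(u,b)$ with $\|b\|_p\le\epsilon$, such that each $m\in\mathcal M$ satisfies $|m-u|\le b$ for some pair.

(ii) (*Uniform entropy.*) For all $\epsilon\in(0,1]$ and all finitely supported probability measures $Q$, the class is covered by at most $\exp(C\epsilon^{-\gamma})$ balls of $L^2(Q)$ with radius $\epsilon(Q\bar M^2)^{1/2}$. Also, $\mathcal M$ is pointwise measurable: each member is the pointwise limit of a sequence from a fixed countable subclass.

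**ASSUMPTION S:** For all $T$ and $\epsilon\in(0,1/2]$, there are at most $\epsilon^{-C}$ measurable functions $h_i$ with $|h_i|\le1$ such that each $m\in\mathcal M$ satisfies $\|m-\sum_ic_ih_i\|_p\le\epsilon$ for some coefficients with $|c_i|\le\epsilon^{-C}$.

**THEOREM 2:** *Suppose Assumptions M, P, and E hold. Then, for all $T\ge3$ and $\delta\in(0,1]$:*

*(a) $\omega_T(\delta)\le\kappa_T\delta^c+CT^{-c}$. In particular, if $m_0\in\mathcal M$, $P(\hat m\in\mathcal M)\to1$, and $\rho(\hat m,m_0)=O_p(T^{-\eta})$ for some $\eta>0$, then $\nu_T(\hat m)-\nu_T(m_0)\to0$ in outer probability.*

*(b) If Assumption S also holds, then $\omega_T(\delta)\le C(\delta^c+T^{-c})$. Hence $\{\nu_T\}$ is stochastically equicontinuous.*

**COMMENTS:** 1. The exponent in Assumption S is arbitrary. The series argument of Andrews (1990, Sec. 5) needs more than half a derivative per dimension. On a bounded set, Assumption S holds for any bounded class that is uniformly Hölder of any positive order. One takes the $h_i$ to be indicators of small cubes.

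2. Under Assumption E(ii), part (a) applies whenever $a>p'/(p'-2)$, because $p$ may be taken close to $p'$. For a bounded class, any $a>1$ suffices. No brackets are needed.

We now give primitive conditions. Consider the moment functions

$$m(w,\beta,\tau)=\phi\big(w,\beta,\tau_1(x_1),\ldots,\tau_J(x_J)\big).\tag{4.1}$$

Here $\beta$ ranges over a bounded Euclidean set, $x_j=x_j(w)\in[0,1]^{k_j}$, and $\tau_j$ ranges over the unit ball of the Hölder space $C^{q_j}([0,1]^{k_j})$. Assume that $|\phi(w,\beta,z)|\le\bar M(w)$ for $z\in[-1,1]^J$. Assume also that, for some $\psi>0$ and all $T$, $\beta$, $\tau$, and $\delta\in(0,1]$,

$$\Big\|\sup\big\{|\phi(\cdot,\beta',z)-m(\cdot,\beta,\tau)|:\|\beta'-\beta\|\le\delta,\ \max_j|z_j-\tau_j(x_j)|\le\delta\big\}\Big\|_p\le C\delta^\psi,\tag{4.2}$$

where the supremum is measurable. Condition (4.2) is of the kind used for type IV classes by Andrews (1990) and, with independent data, by Chen, Linton, and Van Keilegom (2003). It allows jumps and requires no continuity in $w$.

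**COROLLARY 1:** *Suppose Assumptions M and P hold and $\sup_T\|\bar M\|_{p'}<\infty$ for some $p'>p$. Then $\{\nu_T\}$ is stochastically equicontinuous in each of the following cases.*

*(a) $\mathcal M$ is pointwise measurable and the covering numbers in Assumption E(ii) are at most $C\epsilon^{-C}$. This includes pointwise measurable Vapnik–Chervonenkis subgraph classes.*

*(b) $\mathcal M$ is given by (4.1), condition (4.2) holds, and $\max_jk_j/q_j<2\psi$.*

**EXAMPLE:** *Additive quantile regression.* Let

$$m(w,\beta,\tau)=1\{y\le x_0'\beta+\tau_1(x_1)+\cdots+\tau_J(x_J)\}.$$

Suppose the regressors are bounded, the conditional densities of $Y_t$ given the regressors are uniformly bounded, and Assumption P holds. Then (4.2) holds with $\psi=1/p$ for every $p$. If $\alpha(s)=O(s^{-a})$, Corollary 1(b) gives stochastic equicontinuity whenever

$$\max_jk_j/q_j<1-1/a.$$

For twice differentiable functions of scalar arguments, any $a>2$ suffices, whatever $J$ and the dimension of $\beta$ may be.

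## 5. THE ROLE OF THE DENSITY CONDITION

Assumption P cannot be omitted from Theorem 2(a), and the bound $2$ on its exponent $d$ cannot be raised.

**THEOREM 3:** *For each $a>0$, there are a triangular array with $\alpha(s)\le s^{-a}$ and a countable class $\mathcal M$ of $[0,1]$-valued functions, containing zero, with the following properties.*

*(i) Assumption P(i) holds with $g_0=1$ and $\log\varphi_t\le C(\log T)^2$.*

*(ii) The entropy of $\mathcal M$ in the supremum norm is at most $C\log^2(2/\epsilon)$. Thus both forms of Assumption E hold for every $p$ and $\gamma$.*

*(iii) When $T$ is a power of two, there is a random $\hat m\in\mathcal M$ with $\rho(\hat m,0)\le T^{-1/4}$ and $\nu_T(\hat m)\ge T^{1/4}/2$.*

The construction uses the near independence of complementary parts of a random flag over a large finite field. This property is familiar from the theory of high dimensional expanders; see Dikstein and Dinur (2019).

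## APPENDIX

We may take $T$ to be large, since bounded values of $T$ are covered by enlarging the constants. Write $W=(W_1,\ldots,W_T)$, and write $\mathrm{MI}$ for mutual information. Two elementary facts are used repeatedly.

The first is a consequence of the Donsker–Varadhan inequality. If $S$ takes finitely many values $s$, then

$$EG(S,W)\le\mathrm{MI}(S;W)+\log\max_sEe^{G(s,W)}.\tag{A.1}$$

The second concerns clipping. Let $\epsilon_j=2^{-j}\epsilon_0$, and let $y,y_0,y_1,\ldots$ be real numbers with $|y_0-y|\le\epsilon_0$. Let $\ell_i$ be the point of $[-3\epsilon_i,3\epsilon_i]$ nearest to $y_i-y_{i-1}$, and put $\tilde y_j=y_0+\ell_1+\cdots+\ell_j$. Then

$$|\tilde y_j-y|\le\epsilon_j+8\max_{i\le j}\epsilon_i1(|y_i-y|>\epsilon_i).\tag{A.2}$$

Indeed, no clipping occurs before the first $i$ with $|y_i-y|>\epsilon_i$. At that point $|\tilde y_{i-1}-y|\le2\epsilon_i$, and the remaining moves total at most $6\epsilon_i$.

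For $i=1,\ldots,g_0$, let $W^{(i)}_t=W_t$ if $t\equiv i\pmod{g_0}$. At other dates let $W_t^{(i)}$ be a dummy point at which all functions vanish, and take the reference measure to be the point mass there. Put

$$D=1+\exp\{(\log T)^d\},\qquad L=\log(16DT).$$

**LEMMA A-1:** *Under Assumption P, each $W^{(i)}$ can be coupled with a sequence $W'$ such that $P(W'\ne W^{(i)})\le T^{-a-3}$ and the conditional law of $W'_t$ given $W'_1,\ldots,W'_{t-1}$ is at most $D\lambda_t$.*

**PROOF:** Let $\bar\varphi_t$ be the conditional density of $W^{(i)}_t$ given its own past, and let $e_t=\int(\bar\varphi_t-D+1)^+d\lambda_t$. By Jensen's inequality, $Ee_t\le P\{\varphi_t(W_t)>D-1\}$. Give $W'$ the transition densities $\min(\bar\varphi_t,D-1)+e_t$. Couple the two sequences maximally at each step, for as long as they agree. They differ with probability at most $\sum_tEe_t$. $\square$

In Lemmas A-2 to A-6, the $W_t$ take values in a finite set $\mathcal X$, of arbitrary size, and

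$$P(W_t=w\mid W_1,\ldots,W_{t-1})\le D\lambda_t(w).\tag{A.3}$$

A *random function* is a family $f=(f_t(w):t\le T,w\in\mathcal X)$ of random variables, possibly defined on an extension of the probability space. A *random set* is a random function with values in $\{0,1\}$. An *array* is a random function that is determined by $W$. Put

$$I(f)=1+\mathrm{MI}(f;W),\qquad\langle f,Y\rangle=E\sum_{t,w}f_t(w)Y_t(w),\qquad N_t(w)=1(W_t=w),\qquad\pi=EN.$$

The quantity $I$ does not increase when a fixed map is applied to $f$. It is subadditive over random functions that are conditionally independent given $W$.

For an integer gap $g\ge1$, define

$$(\mathsf P_gf)_t=E(f_t\mid W_s:s\le t-g),\qquad(\mathsf F_gf)_t=E(f_t\mid W_s:s\ge t+g).$$

The symbol $\mathsf Q$ denotes any one of these operators, and a *word* is a product of them. The operators are positive and fix nonrandom functions. They satisfy $\langle f,\mathsf QY\rangle=\langle\mathsf Qf,Y\rangle$.

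For arrays $Y$ and $V$ and a number $K\ge1$, write $Y\prec_KV$ if $|Y|\le V$ and

$$\langle S,Y\rangle^2\le K\,I(S)\,\langle S,V\rangle\quad\text{for every random set }S.$$

**LEMMA A-2:** *Suppose $\sum_w|Y_t(w)|\le2$. Let $\mathsf Q=\mathsf P_g$ with each $Y_t$ a function of $(W_s:s\le t)$, or let $\mathsf Q=\mathsf F_g$ with each $Y_t$ a function of $(W_s:s\ge t)$. Then $(1-\mathsf Q)Y\prec_{12g}(1+\mathsf Q)|Y|$.*

**PROOF:** For a nonrandom set $s$, put $y_t=\sum_ws_t(w)Y_t(w)$, $z_t=\sum_ws_t(w)|Y_t(w)|$, and $d_t=y_t-\mathsf Qy_t$. Along each residue class modulo $g$, the $d_t$ are martingale differences in forward or reverse time. Since $y_t^2\le2z_t$, we have $(d_t^2+\mathsf Qd_t^2)/2\le3(z_t+\mathsf Qz_t)$.

As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ now gives, for every real $u$,

$$E\exp\sum_t\{ud_t-3u^2(z_t+\mathsf Qz_t)\}\le1,$$

where the sum is over one residue class. Apply (A.1) and add over the classes. This gives

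$$u\langle S,(1-\mathsf Q)Y\rangle\le gI(S)+3u^2\langle S,(1+\mathsf Q)|Y|\rangle.$$

Optimizing over $u$ completes the proof. $\square$

**LEMMA A-3:** *Let $S$ be a random set, $\mu=\mathsf QS$, $\epsilon\in(0,1]$, and $x\ge L$. There is a random function $r$ with values in $[0,1]$ such that*

$$I(r)\le2x\epsilon^{-2}I(S)\qquad\text{and}\qquad\lambda_t\{w:|r_t(w)-\sqrt{\mu_t(w)}|>\epsilon\}\le e^{-x}\ \text{ a.s. for all }t.$$

*Moreover, $r_t$ is determined by $(W_s:s\ne t)$ and auxiliary randomness that is independent of $(W,S)$.*

**PROOF:** Let $\mathcal G_t$ be the $\sigma$-field on which $\mathsf Q$ conditions at date $t$. Visit the dates in the order in which these $\sigma$-fields increase. We construct a sequence of messages $Z=(Z_1,Z_2,\ldots)$.

Suppose $Z_1,\ldots,Z_{i-1}$ have been sent and the current date is $t$. Put

$$\bar r(w)=P\{S_t(w)=1\mid Z_1,\ldots,Z_{i-1}\}^{1/2},\qquad B=\{w:|\bar r(w)-\sqrt{\mu_t(w)}|>\epsilon\}.$$

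There are two cases.

- If $\lambda_t(B)\le e^{-x}$, send the message "stop", set $r_t=\bar r$, and move to the next date.
- Otherwise, draw $w$ from $\lambda_t(\cdot\mid B)$ and send a *correction*, consisting of $w$ and the sign of $\sqrt{\mu_t(w)}-\bar r(w)$. Remain at date $t$.

Fix a history $z$ of $i$ messages that ends in a correction at $(t,w)$. The event that this history occurs is determined by $\mathcal G_t$ and the auxiliary randomness. Hence

$$P\{S_t(w)=1\mid z\}=E\{\mu_t(w)\mid z\}.$$

Because the sign has been sent, the square root of this number differs from $\bar r(w)$ by more than $\epsilon$. Relative entropy dominates squared Hellinger distance, and it does not increase on passing to a marginal. So the law of $S$ given $z$ has relative entropy at least $\epsilon^2$ with respect to its law given the first $i-1$ messages.

Let $n$ be the total number of corrections. The chain rule gives

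$$\epsilon^2En\le\mathrm{MI}(S;Z)\le\mathrm{MI}(S;W).$$

In particular, the procedure ends almost surely.

Now compare the law of $Z$ given $W$ with a fixed reference law. Under the reference law, each message is "stop" with probability $T/(T+1)$. Otherwise it is a draw from $\lambda_t$ with a random sign. The $T$ stops contribute at most a factor $e$ to the likelihood ratio. Each correction contributes at most $2(T+1)e^x\le e^{2x}$. Thus $\mathrm{MI}(Z;W)\le1+2xEn$. Since $r$ is a function of $Z$, the result follows. $\square$

The next lemma is the main step.

**LEMMA A-4:** *Suppose $Y\prec_KV$, where $V\le N+2D\lambda$ and $\sum_wV_t(w)\le4$. Then $\mathsf QY\prec_{L^CK}\mathsf QV$.*

**PROOF:** Fix a random set $S$. Put $\mu=\mathsf QS$, $I=I(S)$, and $J=\lceil\log_2T\rceil$. For $1\le j\le J$ and $0\le l\le J$, let $r_{jl}$ be given by Lemma A-3 with

$$\epsilon=\eta_j:=2^{-j}/(2J+1),\qquad x=x_l:=2^{l+1}L.$$

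Use independent auxiliary randomness for the different pairs $(j,l)$.

*Step 1: Exceptional sets.* Let $B_j$ be the random set $\{|r_{j0}-\sqrt\mu|>2^{-j}\}$. We show that

$$\langle B_j,V\rangle\le L^C4^jI.\tag{A.4}$$

The set $B_j$ is contained in the union of

$$A_l=\{|r_{jl}-r_{j,l+1}|>2\eta_j\}\quad(0\le l<J)\qquad\text{and}\qquad A_J=\{|r_{jJ}-\sqrt\mu|>\eta_j\}.$$

Let $l<J$. At each date $A_l$ has $\lambda_t$-measure at most $2e^{-x_l}$, and $I(A_l)\le6x_l\eta_j^{-2}I$. For any nonrandom set $s$ with the same measure bound, (A.3) gives

$$E\exp\Big\{\frac{x_l}2\sum_ts_t(W_t)\Big\}\le(1+2De^{-x_l/2})^T\le e.$$

By (A.1), therefore,

$$\langle A_l,N\rangle\le2I(A_l)/x_l\le12\eta_j^{-2}I.$$

Next consider $A_J$. At date $t$ it is determined by $(W_s:s\ne t)$ and the auxiliary randomness, and it has $\lambda_t$-measure at most $e^{-x_J}$. By (A.3), the law of $W$ is at most $D^T\prod_s\lambda_s$. Since $x_J\ge2TL$, we obtain $\langle A_J,N\rangle\le TD^Te^{-x_J}\le1$.

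Finally, $\langle B_j,2D\lambda\rangle\le2DTe^{-x_0}\le1$. These bounds prove (A.4).

*Step 2: Chaining.* Put $\chi=8\max_j2^{-j}B_j$. By (A.4), $\langle\chi^2,V\rangle\le L^CI$.

Apply (A.2) pointwise with $y=\sqrt\mu$, $y_0=0$, $y_j=r_{j0}$, and $\epsilon_0=1$. Let $s_j$ be the point of $[0,1]$ nearest to $\tilde y_j-2^{-j}$. Then $s_0=0$, and

$$s_j\le\sqrt\mu+\chi,\qquad|s_j-s_{j-1}|\le4\cdot2^{-j},\qquad|s_J-\sqrt\mu|\le2/T+\chi.$$

The increments $\Delta_j=s_j^2-s_{j-1}^2$ therefore satisfy

$$|\Delta_j|\le\min\{1,\ 8\cdot2^{-j}(\sqrt\mu+\chi)\}.$$

They are functions of $r_{10},\ldots,r_{j0}$, so $I(\Delta_j)\le L^C4^jI$.

For a random function $f$ with $|f|\le1$, apply the hypothesis to the level sets of $f^+$ and $f^-$. Splitting the resulting integral at $T^{-2}$ gives

$$|\langle f,Y\rangle|\le2\sqrt{KI(f)}\int_0^1\langle1(|f|>u),V\rangle^{1/2}du\le4\sqrt{KI(f)}\,\{T^{-3/2}+(\log T)\langle f^2,V\rangle^{1/2}\}.$$

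For $f=\Delta_j$, the right side is at most $L^C\{KI(\langle\mu,V\rangle+I)\}^{1/2}$.

The remainder satisfies $|\mu-s_J^2|\le4/T+2\chi\sqrt\mu+\chi^2$. By $|Y|\le V$ and the Cauchy–Schwarz inequality, its pairing with $Y$ obeys the same bound. Adding the terms, we obtain

$$\langle S,\mathsf QY\rangle^2=\langle\mu,Y\rangle^2\le L^CKI\,(\langle S,\mathsf QV\rangle+I).$$

This proves the claim if $\langle S,\mathsf QV\rangle\ge I$. Otherwise, $|\mathsf QY|\le\mathsf QV$ gives $\langle S,\mathsf QY\rangle^2\le\langle S,\mathsf QV\rangle^2\le I\langle S,\mathsf QV\rangle$. $\square$

**LEMMA A-5:** *Let $U$ be a word of length $\ell$ whose gaps are at most $g$ and whose rightmost factor conditions on the past. Then every random set $S$ satisfies*

$$|\langle S,N\rangle^{1/2}-\langle S,UN\rangle^{1/2}|\le L^{C\ell}\sqrt{gI(S)}.$$

**PROOF:** For nonnegative arrays, define the pseudo-metric

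$$\mathrm{dist}(V,V')=\sup_S|\langle S,V\rangle^{1/2}-\langle S,V'\rangle^{1/2}|\big/\sqrt{I(S)}.$$

If $V-V'\prec_KV+V'$, then $\mathrm{dist}(V,V')\le\sqrt K$. Conversely, that relation holds with $K=1+2\,\mathrm{dist}(V,V')^2$.

Lemma A-2 gives $\mathrm{dist}(N,\mathsf QN)\le\sqrt{12g}$, which settles the case $\ell=1$. For a word of the stated kind, (A.3) gives $UN\le D\lambda$. So Lemma A-4 applies with $Y=N-UN$ and $V=N+UN$. It yields

$$\mathrm{dist}(N,\mathsf QUN)\le\sqrt{12g}+\mathrm{dist}(\mathsf QN,\mathsf QUN)\le\sqrt{12g}+L^C\{1+\mathrm{dist}(N,UN)\}.$$

The result follows by induction. $\square$

Strong mixing has not yet been used. It enters through the following lemma.

**LEMMA A-6:** *Suppose $Y$ is an array with $EY=0$, $|Y|\le D\lambda$, and $\sum_w|Y_t(w)|\le2$. Then, for $\zeta\in(0,1)$, $n\ge1$, and each $t$,*

$$E\sum_w\big|((\mathsf P_g\mathsf F_g)^nY)_t(w)\big|\le2^{n+6}\alpha(g)/\zeta+D\zeta^n.$$

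**PROOF:** Fix $t$, and work with vectors indexed by the support of $\lambda_t$. Put $|y|_1=\sum_w|y(w)|$ and $|y|_2^2=\sum_wy(w)^2/\lambda_t(w)$. Then $|y|_1\le|y|_2$.

Grothendieck's inequality (see Pisier (2012)) states that if $|\sum c_{ij}x_iy_j|\le1$ for all real $|x_i|,|y_j|\le1$, then $|\sum c_{ij}(x_i,y_j)|\le2$ for all vectors in the unit ball of a real Hilbert space. Apply it to the covariances of the indicators of the atoms of the two conditioning $\sigma$-fields. We obtain

$$|E(X,X')-(EX,EX')|\le8\alpha(g)$$

whenever $X$ is a function of the past, $X'$ is a function of the future, and both have norm at most one. An inequality of this form is due to Dehling and Philipp (1982).

Starting from $X_0=Y_t$, we construct centered random vectors $X_i$ with $|X_i|_2\le D\zeta^i$ and $|X_i|_1\le2^{i+1}$. Given $X_i$, let $Z=\mathsf P_g\mathsf F_gX_i$. With the convention $0/0=0$,

$$E|Z|_2=E\big(Z/|Z|_2,\ \mathsf F_gX_i\big)\le8\alpha(g)D\zeta^i.$$

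Thus the event $G=\{|Z|_2\le D\zeta^{i+1}/2\}$ fails with probability at most $16\alpha(g)/\zeta$. Put $X_{i+1}=Z1_G-E(Z1_G)$. This vector satisfies the required bounds. Since $EZ=0$, we also have $E|Z-X_{i+1}|_1\le2^{i+6}\alpha(g)/\zeta$.

Conditional expectations do not increase $E|\cdot|_1$. Summing these errors over $i<n$, and using $|X_n|_1\le D\zeta^n$, gives the result. $\square$

**PROOF OF THEOREM 1:** We may assume that $H\le T$, since $|\nu_T(1_B)|\le\sqrt T$. We may also assume that $\emptyset\in\mathcal B$.

Treat the $g_0$ sequences $W^{(i)}$ separately, and replace each by the sequence $W'$ of Lemma A-1. This changes $v$ and the mixing coefficients by at most $3T^{-a-3}$. It changes the left side of (3.1) by at most $2T^{-a-2}$. The constants absorb these changes. Next, replace each observation by its atom in the algebra generated by $\mathcal B$. We are then in the setting of (A.3).

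Let $\hat B$ maximize, or minimize, $\nu_T(1_B)$, and put $S_t=1_{\hat B}$ for all $t$. Then $I(S)\le H$ and $\langle S,\pi\rangle\le Tv$. It suffices to bound $|\langle S,N-\pi\rangle|/\sqrt T$. In this proof, $K$ denotes any quantity of the form $\exp(C\sqrt{L\log L})$. Such a quantity is at most $\kappa_T$.

*Step 1: Choice of gaps.* Put $a_0=p/(p-2)$, and define $\eta>0$ by $a-\eta=a_0(1+\eta)$. Let

$$g_1=\lceil\exp\sqrt{L\log L}\,\rceil,\qquad g_{j+1}=\lceil g_j^{1+\eta}\rceil,\qquad n_j=\lceil(a+L/\log g_j)/\eta\rceil.$$

Put $h=H/T$ and $g_*=h^{-1/(a_0+1)}$. Since $\theta=a_0/(a_0+1)$, we have $g_*h=g_*^{-a_0}=h^\theta$.

Let $J$ be the least $j\ge1$ with $g_{j+1}\ge g_*$. Then

$$g_J\le g_1g_*,\qquad J\le C\log L,\qquad\ell:=\sum_{j\le J}n_j\le C\sqrt{L/\log L}.$$

In particular, $L^{C\ell}\le K$.

Abbreviate $\mathsf P_{g_j}$ and $\mathsf F_{g_j}$ by $\mathsf P^j$ and $\mathsf F^j$. Define

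$$Y_1=\mathsf P^1N-\pi,\qquad Y_j'=(\mathsf P^j\mathsf F^j)^{n_j}Y_j,\qquad Y_{j+1}=\mathsf P^{j+1}Y_j'.$$

Each of these arrays has the form $U\mathsf P^1N-\pi$. Each therefore satisfies the hypotheses of Lemma A-6. Taking $\zeta=g_j^{-\eta}$ in that lemma gives

$$\langle1,|Y_j'|\rangle\le KTg_{j+1}^{-a_0}\qquad(j\le J).\tag{A.5}$$

In particular, $|\langle S,Y_J'\rangle|\le KTh^\theta$.

Put $v_*=v+h^\theta$. Then $\langle S,Y_J'+\pi\rangle\le KTv_*$ and $g_JH\le KTv_*$. Two applications of Lemma A-5 now give

$$\langle S,N\rangle\le KTv_*,\qquad\langle S,U\mathsf P^1N\rangle\le KTv_*,\tag{A.6}$$

for all words $U$ of length at most $C\ell$ with gaps at most $g_J$.

*Step 2: Expansion.* Put

$$Z_j=(1-\mathsf F^j)Y_j,\qquad R_j^-=(1-\mathsf P^{j+1})Y_j',\qquad R_j^+=(1-\mathsf F^{j+1})\mathsf F^jY_j'.$$

Because $\mathsf P^jY_j=Y_j$, we have the identities

$$Y_j-Y_j'=\sum_{i=0}^{n_j-1}(\mathsf P^j\mathsf F^j)^i\mathsf P^jZ_j,\qquad Y_j'-Y_{j+1}=R_j^-,$$

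$$Z_{j+1}=R_j^++(1-\mathsf F^{j+1})\{Z_j-(1-\mathsf F^j)(Y_j-Y_j')-R_j^-\}.$$

Expand recursively. Passing from $Z_j$ to $Z_{j+1}$ multiplies the number of terms by at most $9n_j$. It lengthens the words by at most $2n_j+1$. Hence $Y_1-Y_J'$ is a signed sum of at most $K$ arrays of the forms $UZ_1$ and $UR_j^\pm$ with $j<J$. Every word $U$ that appears has length at most $C\ell$ and gaps at most $g_J$.

*Step 3: Bounds for the terms.* By Lemma A-5 and the triangle inequality, $\mathrm{dist}(\mathsf P^1N,\mathsf F^1\mathsf P^1N)\le K$. Together with Lemma A-2, this gives

$$Z_1\prec_K(1+\mathsf F^1)\mathsf P^1N,\qquad R_j^-\prec_{12g_{j+1}}(1+\mathsf P^{j+1})|Y_j'|,\qquad R_j^+\prec_{12g_{j+1}}(1+\mathsf F^{j+1})\mathsf F^j|Y_j'|.$$

The arrays on the right are at most $2D\lambda$, and they have mass at most $4$ at each date. Each operator $\mathsf Q$ preserves these properties. So Lemma A-4 can be applied once for each factor of $U$, at a total cost of $L^{C\ell}\le K$.

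Now use (A.5), (A.6), and the bound $|Y_j'|\le(Y_j'+\pi)+\pi$. Since $1-1/a_0=2/p$, we obtain

$$\langle S,UR_j^\pm\rangle^2\le KHT\,g_{j+1}\min(g_{j+1}^{-a_0},v_*)\le KHTv_*^{2/p}.$$

In the same way,

$$\langle S,UZ_1\rangle^2\le KHT\min(1,v_*)\le KHTv_*^{2/p}.$$

By Lemma A-2 and (A.6), the last bound also holds for $\langle S,(1-\mathsf P^1)N\rangle^2$.

Finally, $N-\pi=(1-\mathsf P^1)N+(Y_1-Y_J')+Y_J'$. Thus

$$|\langle S,N-\pi\rangle|\le K\{\sqrt{HT}\,v_*^{1/p}+Th^\theta\}.$$

Since $1/2+\theta/p=\theta$, this is (3.1). $\square$

We now return to the original observations. Let $\mathcal G$ be a finite class with $1+\log|\mathcal G|\le H$, whose members satisfy $|f|\le B$ and $\|f\|_p\le\sigma$. Apply Theorem 1 to the sets $\{f^\pm>u\}$, and integrate over $u$. Since $\int_0^B\min(1,\sigma/u)du\le B/T+\sigma\log T$, we obtain

$$E\max_{f\in\mathcal G}|\nu_T(f)|\le\kappa_T\{\sigma\sqrt H+B\sqrt T(H/T)^\theta\}.\tag{A.7}$$

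The two terms in braces are equal when $B=\sigma(T/H)^{1/(2p-2)}$.

Because $p'>p$, there is a $c_0\in(0,1/(2p-2))$ such that $B_0=T^{1/(2p-2)-c_0}$ satisfies

$$\sqrt T\,\bar P\{\bar M1(\bar M>B_0)\}\le CT^{-c_0}.\tag{A.8}$$

We also use the fact that $|f|\le b$ implies $|\nu_T(f)|\le|\nu_T(b)|+2\sqrt T\bar Pb$.

**LEMMA A-7:** *Under Assumptions M, P, and E, there is a $c_1>0$ with the following property. Let $\mathcal G$ be a finite set of signed sums of at most four members of $\mathcal M$. Suppose $\|f\|_p\le\sigma$ on $\mathcal G$ and $1+\log|\mathcal G|\le H\le T^{c_1}$. Then*

$$E\max_{f\in\mathcal G}|\nu_T(f)|\le\kappa_T\sigma\sqrt H+CT^{-c_1}.$$

*Under Assumption S, the factor $\kappa_T$ can be replaced by $C$.*

**PROOF:** Apply (A.7) on $\{\bar M\le B_0\}$ and (A.8) on its complement. This gives the bound $\kappa_T(\sigma\sqrt H+T^{-c_0}H)$, which proves the first claim.

Now use Assumption S with $\epsilon=T^{-c_2}$, and put $n=\epsilon^{-C}$. Choose $c_2$ small enough that $n^2\le B_0$. Each $f\in\mathcal G$ has an approximation $\tilde f=\sum_ic_ih_i$ with $|c_i|\le4n$ and $\|f-\tilde f\|_p\le4\epsilon$. Also, $|f-\tilde f|\le4\bar M+4n^2$. The preceding argument gives

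$$E\max|\nu_T(f-\tilde f)|\le\kappa_T(\epsilon\sqrt H+T^{-c_0}H).$$

To treat $\tilde f$, divide the dates into consecutive blocks of length $g=\lceil T^{1/(a+1)}\rceil$, the last possibly shorter. Consider the odd and the even blocks separately. Let $Z_j=Z_j(\tilde f)$ be the centered sum over block $j$, and let $E_j$ denote conditional expectation given the blocks up to $j-2$.

For $0<u\le1/(8n^2g)$ we have $|uZ_j|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then shows that

$$E\exp\sum_j\{\pm u(Z_j-E_jZ_j)-u^2E_jZ_j^2\}\le1.$$

It follows that

$$E\max\Big|\sum_jZ_j\Big|\le H/u+E\max\sum_j(|E_jZ_j|+uE_jZ_j^2).$$

A bounded function $\xi$ of block $j$ satisfies $E|E_j\xi-E\xi|\le4\alpha(g)\|\xi\|_\infty$. Apply this to each $Z_j(h_i)$ and each product $Z_j(h_i)Z_j(h_{i'})$. In addition, variables that are $s$ dates apart have covariance at most $8\alpha(s)^{1-2/p}$ times the product of their $L^p$ norms (Hall and Heyde (1980, Cor. A.2)). By Assumption M, therefore, $\sum_jEZ_j^2\le CT\|\tilde f\|_p^2$. The last display is thus at most

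$$H/u+CTn^2\alpha(g)+CuT\{(\sigma+\epsilon)^2+n^4g\alpha(g)\}.$$

Optimizing over $u$ gives

$$E\max|\nu_T(\tilde f)|\le C(\sigma+\epsilon)\sqrt H+Cn^2H\{\sqrt{g\alpha(g)}+g/\sqrt T+\sqrt T\alpha(g)\}.$$

Since $a>1$, the term in braces is $O(T^{-c})$. Choose first $c_2$ and then $c_1$ sufficiently small. $\square$

Under Assumption E(ii) we may take $\mathcal M$ to be countable. By dominated convergence, passing to the countable subclass does not change $\omega_T$.

Put $\mathcal F=\{m/\bar M:m\in\mathcal M\}$. Reweighting $Q$ by $\bar M^{-2}$ shows that the $L^2(Q)$ entropy of $\mathcal F$ is at most $C\epsilon^{-\gamma}$ for every finitely supported $Q$. We use the following known consequence for a class that is bounded by one. On any set of $n$ points, the entropy of $\mathcal F$ in the supremum norm is at most

$$C\epsilon^{-\gamma}\log^2(2n/\epsilon).\tag{A.9}$$

This follows from Anthony and Bartlett (1999). Their Theorem 12.10 bounds the fat-shattering dimension at scale $\epsilon$ by $C\epsilon^{-\gamma}$. Their Theorem 12.8, due to Alon, Ben-David, Cesa-Bianchi, and Haussler (1997), then gives (A.9).

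**LEMMA A-8:** *Under Assumptions M, P, and E, for each sufficiently small $\eta>0$ there is a nonrandom partition of $\mathcal M$ into at most $\exp(CT^{2\eta})$ parts such that*

$$E^*\sup\{|\nu_T(m-m')|:m,m'\text{ lie in the same part}\}\le CT^{-c}.$$

*The constants may depend on $\eta$.*

**PROOF:** Put $\epsilon_j=2^{-j}T^{-\eta}$, $H_j=CL^2\epsilon_j^{-\gamma}$ with $C$ large, and $\zeta_j=\epsilon_j(T/H_j)^{1/(2p-2)}$. Then

$$\zeta_{j-1}\le4\zeta_j,\qquad\sqrt T\epsilon_j^p\zeta_j^{1-p}=\epsilon_j\sqrt{H_j},\qquad\kappa_T\sum_{j\ge0}\epsilon_j\sqrt{H_j}\le CT^{-c}.\tag{A.10}$$

*Case E(i).* We use Ossiander's adaptive truncation. Assign to each $m$ a bracket $(u_j,b_j)$ of size $\epsilon_j$. We may assume that $|u_j|\le\bar M$ and $b_j\le2\bar M$. Partition $\mathcal M$ according to $u_0$. With $G_j=\{b_i\le\zeta_i\text{ for all }i\le j\}$, we have

$$m-u_0=(m-u_0)1_{G_0^c}+\sum_{j\ge1}\{(u_j-u_{j-1})1_{G_j}+(m-u_{j-1})1_{G_{j-1}\setminus G_j}\}.$$

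The series converges uniformly, because $|m-u_j|1_{G_j}\le\zeta_j\to0$.

The first term is bounded in absolute value by $2\bar M1(2\bar M>\zeta_0)$. For small $\eta$ we have $\zeta_0\ge2B_0$, so (A.8) applies.

The function $(u_j-u_{j-1})1_{G_j}$ is bounded by $5\zeta_j$ and has norm at most $3\epsilon_j$. The other summand is bounded by $4\zeta_j1(b_j>\zeta_j)$. This bound has norm at most $4\epsilon_j$ and mean at most $4\epsilon_j^p\zeta_j^{1-p}$. As $m$ varies, the first function and this bound each range over at most $e^{H_j-1}$ possibilities. By (A.7) and (A.10), level $j$ contributes at most $\kappa_T\epsilon_j\sqrt{H_j}$. This proves the claim.

*Case E(ii).* Let $J$ be the least index with $\epsilon_J\le1/T$, and put $n=\lceil2D\log T\rceil$. Let $\xi=(\xi_{ti}:t\le T,i\le n)$ consist of independent draws $\xi_{ti}\sim\lambda_t$, independent of $W$. We claim that, except with probability $C/T$, the following holds for all $j\le J$ and all $f,f'\in\mathcal F$:

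$$\max_{t,i}|f-f'|(\xi_{ti})\le\epsilon_j/3\quad\Longrightarrow\quad\#\{t:|f-f'|(W_t)>\epsilon_j\}\le g_0H_j.\tag{A.11}$$

Consider one residue class of dates modulo $g_0$. The sequence $W'$ of Lemma A-1 can be generated by rejection sampling from independent draws from the $\lambda_t$, as in Haghtalab, Roughgarden, and Shetty (2021). Each draw is accepted with probability $1/D$. Hence there is an independent copy $\xi'$ of $\xi$ such that, except with probability $2/T$, we have $W_t\in\{\xi'_{t1},\ldots,\xi'_{tn}\}$ at every date of the class.

Condition on the unordered pairs $\{\xi_{ti},\xi'_{ti}\}$. On these points, cover $\mathcal F-\mathcal F$ in the supremum norm at radius $\epsilon_j/3$. By (A.9), this needs at most $\exp(CL^2\epsilon_j^{-\gamma})$ centers.

Suppose a difference is at most $\epsilon_j/3$ in absolute value on $\xi$, but exceeds $\epsilon_j$ at more than $H_j$ points of $\xi'$. Then its center exceeds $2\epsilon_j/3$ at more than $H_j$ points of $\xi'$ and at no point of $\xi$. For a given center, this has conditional probability at most $2^{-H_j}$. A union bound proves the claim.

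Fix a value of $\xi$ for which (A.11) fails with probability at most $C/T$. For each $j\le J$, choose an $\epsilon_j/3$-net in $\mathcal F$ for the supremum norm on $\xi$. Let $f_j$ be the element of this net assigned to $f$. Partition $\mathcal M$ according to $f_0$. By (A.11), the variables

$$\Gamma_j=\sup_f\#\{t:|f-f_j|(W_t)>\epsilon_j\}$$

satisfy $E\Gamma_j\le CH_j$.

Let $\ell_j$ be $f_j-f_{j-1}$ clipped at $3\epsilon_j$. By (A.2),

$$\Big|f-f_0-\sum_{j=1}^J\ell_j\Big|\le\frac1T+8\cdot1(|f-f_0|>\epsilon_0)+8\sum_{j=1}^J\epsilon_j1(|f-f_j|>\epsilon_j).$$

Multiply by $\bar M$ and sum over the sample. Use Hölder's inequality for the second term and the Cauchy–Schwarz inequality for the later terms. The expected supremum of the sum, divided by $\sqrt T$, is at most

$$C\Big\{T^{-1/2}+H_0T^{1/p-1/2}+\sum_j\epsilon_j\sqrt{H_j}\Big\}\le CT^{-c}$$

for small $\eta$. This also bounds the centering terms, since a supremum of expectations is at most the expected supremum.

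It remains to treat the functions $\bar M\ell_j$. On $\{\epsilon_j\bar M\le\zeta_j\}$, apply (A.7). On the complement, they are bounded by the single function $3\epsilon_j\bar M1(\epsilon_j\bar M>\zeta_j)$, whose mean is at most $C\epsilon_j^p\zeta_j^{1-p}$. Level $j$ again contributes at most $\kappa_T\epsilon_j\sqrt{H_j}$, and (A.10) completes the proof. $\square$

**PROOF OF THEOREM 2:** We first show that the $\|\cdot\|_p$ entropy of $\mathcal M$ is at most $C\epsilon^{-\gamma'}$ for some $\gamma'<2$. This is immediate under E(i).

Under E(ii), take $n\ge2$ members of $\mathcal M$ that are $\epsilon$-separated. Consider the probability measure proportional to $\bar M^pd\bar P$. Under this measure, each pair of the corresponding members of $\mathcal F$ differs by more than $c\epsilon$ with probability at least $c\epsilon^p$. A random sample of size $\lceil C\epsilon^{-p}\log n\rceil$ therefore separates all pairs with positive probability. By (A.9),

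$$\log n\le C\epsilon^{-\gamma}\log^2(C\epsilon^{-p-1}\log n).$$

This gives the bound for any $\gamma'>\gamma$.

Take the partition of Lemma A-8 with $2\eta<c_1$. For each pair of parts at $\|\cdot\|_2$-distance less than $\delta$, choose one difference $m-m'$ between them with $\|m-m'\|_2<\delta$. Let $\mathcal D$ be the set of the chosen differences. Then $\log|\mathcal D|\le CT^{2\eta}$, and

$$\omega_T(\delta)\le E\max_{f\in\mathcal D}|\nu_T(f)|+CT^{-c}.$$

By interpolation between $L^2$ and $L^{p'}$, each $f\in\mathcal D$ has $\|f\|_p\le\sigma:=C\delta^c$.

Put $J=\lceil\log_2T\rceil$, $\mathcal D_0=\{0\}$, and $\mathcal D_J=\mathcal D$. For $0<j<J$, let $\mathcal D_j$ be a minimal $2^{-j}\sigma$-net contained in $\mathcal D$. Write each $f$ as the sum of the links between its nearest points in successive nets.

The links at level $j$ have norm at most $3\cdot2^{-j}\sigma$. The logarithm of their number is at most $CT^{2\eta}$. For $j<J$, it is also at most $C(2^{-j}\sigma)^{-\gamma'}$. Summing the bound of Lemma A-7 over the levels gives

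$$E\max_{f\in\mathcal D}|\nu_T(f)|\le\kappa_T\sigma^{1-\gamma'/2}+CT^{-c}.$$

Under Assumption S, the same holds with $C$ in place of $\kappa_T$. This proves both bounds on $\omega_T$. The remaining assertions follow from Markov's inequality and $\kappa_T=T^{o(1)}$. $\square$

**PROOF OF COROLLARY 1:** We verify Assumptions E and S. Note that $\|\bar M1(\bar M>B)\|_p\le CB^{1-p'/p}$.

(a) Assumption E(ii) is immediate. Applying the law of large numbers to finite separated sets extends the polynomial covering bound from finitely supported measures to $\bar P$. By interpolation, the $\|\cdot\|_p$ covering numbers are also polynomial. For Assumption S, take $h_i=m_i1(\bar M\le B)/B$, where the $m_i\in\mathcal M$ form a net and $B$ is a large power of $1/\epsilon$.

(b) The unit ball of $C^{q}([0,1]^{k})$ has entropy $O(\delta^{-k/q})$ in the supremum norm (Kolmogorov and Tihomirov (1961)). Thus (4.2) gives Assumption E(i) with $\gamma=\max_jk_j/(q_j\psi)<2$.

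Next, choose $\delta/2$-nets for $\beta$ and for $z\in[-1,1]^J$. Divide the range of $x=(x_1,\ldots,x_J)$ into cubes $A$ on which every $\tau_j$ varies by at most $\delta/2$. As $\beta'$ and $z$ range over the nets, there are $O(\delta^{-C})$ functions

$$\phi(w,\beta',z)\,1(x\in A)\,1(\bar M\le B)/B.$$

By (4.2), each $m$ is within $C\delta^\psi+CB^{1-p'/p}$ of a combination of these functions with coefficients in $\{0,B\}$. Taking $\delta$ and $1/B$ to be large powers of $\epsilon$ gives Assumption S. $\square$

**PROOF OF THEOREM 3:** Fix an integer $R\ge2a+5$. For $T=2^n$ with $n\ge1$, put $q=2^{Rn}$. Let $\mathcal X_n$ be the set of one dimensional subspaces of $\mathbb F_q^{n+2}$. Identify the sets $\mathcal X_n$ with disjoint sets of positive integers. For all other $T$, put $W_t=0$.

Label a complete binary tree of depth $n$ with subspaces, as follows. The root receives a uniformly distributed hyperplane. Given the label of a node, its two children receive independent, uniformly distributed subspaces of codimension one in that label. Let $W_1,\ldots,W_T$ be the labels of the leaves, from left to right. Each is uniform on $\mathcal X_n$. Since $|\mathcal X_n|\le q^{n+2}$, part (i) holds with $\lambda_t$ uniform.

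Let $\mathcal M$ consist of zero and the functions $2^{-n/4}1(w\in\mathcal X_n,\ w\subset V)$, where $n\ge1$ and $V$ is a hyperplane of $\mathbb F_q^{n+2}$. Those with $2^{-n/4}\le\epsilon$ are within $\epsilon$ of zero. The others number at most $\exp\{C\log^2(2/\epsilon)\}$. This gives part (ii).

Every observation lies in the hyperplane at the root, whereas a fixed hyperplane contains $W_t$ with probability at most $1/q$. This gives part (iii).

It remains to bound the mixing coefficients. Fix $t$. The labels on the path from leaf $t$ to the root form a uniformly distributed flag $V_1\subset\cdots\subset V_{n+1}$. Given the flag, the subtrees that branch off this path are independent. The law of the subtree attached at $V_j$ depends only on $V_j$.

Let $A$ consist of the index $1$ and those $j$ whose subtree lies on the left. The maximal correlation of $(W_s:s\le t)$ and $(W_s:s>t)$ is then at most that of $(V_i:i\in A)$ and $(V_j:j\notin A)$.

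Let $r(X,Y\mid Z)$ denote the largest conditional maximal correlation over the values of $Z$. Decomposing a covariance by conditioning on $X$ gives

$$r((X,X'),Y\mid Z)\le r(X,Y\mid Z)+r(X',Y\mid X,Z).$$

By repeated use of this inequality, the correlation above is at most a sum of $(n+1)^2$ terms $r(V_i,V_j\mid Z)$. In each term $i<j$, and $Z$ is a collection of other members of the flag.

If a member of $Z$ lies between $V_i$ and $V_j$, the term is zero. Otherwise, $V_i$ and $V_j$ correspond to members of a uniform flag in a quotient space, of dimension $l$, say. By the Markov property of that flag, the term is at most the maximal correlation of a uniform nested pair of subspaces with dimensions $s$ and $s+1$, where $1\le s\le l-2$.

The square of this correlation is the second eigenvalue of the walk that moves from an $s$-space to a random $(s+1)$-space containing it, and then to a random $s$-space within that one. Write $[s]=(q^s-1)/(q-1)$. The walk stays in place with probability $1/[s+1]\le1/q$. Otherwise it moves to a uniform neighbor in the Grassmann graph. That graph has degree $q[s][l-s]$ and second eigenvalue $q^2[s-1][l-s-1]-1$ (Brouwer, Cohen, and Neumaier (1989, Thm. 9.3.3)). The ratio of the eigenvalue to the degree is at most $1/q$. So the squared correlation is at most $2/q$.

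Every mixing coefficient of row $T$ is therefore at most $(n+1)^2\sqrt{2/q}\le T^{-a}$. Since only lags $s<T$ matter in that row, $\alpha(s)\le s^{-a}$. $\square$
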